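# Trading Mind Changes for Negative Examples in Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model of Baliga, Case and Jain, a language learner receives a text together with at most $b$ well chosen negative examples. Two examples already make all r.e. languages learnable, so further ones add no power. We ask how much *speed* they add, and we give the exact answer. Every class learnable from text with $k$ mind changes is learnable with $b$ negative examples and $m$ mind changes if and only if $k<R(b,m)$, where $R$ is an explicit function of Ackermannian growth. For instance, two negative examples and one mind change can always replace $2^{255}-2$ mind changes, but cannot always replace $2^{255}-1$. We also show that all r.e. languages can be learned with about $\log^* n$ mind changes from two negative examples, $\log^{**}n$ from three, and so on, where $n$ is the largest example supplied. From three examples on, these rates are asymptotically optimal.

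## 1 Introduction

A learner in Gold's model [6] reads an enumeration of a language and must eventually settle on a grammar for it. A customary measure of its speed is the number of times it changes its mind [3]. This paper determines how far a few negative examples can reduce that number.

Baliga, Case and Jain [1] introduced the criteria $\mathbf{NegF}^b\mathbf{TxtEx}$, in which the learner is also given a suitable set of at most $b$ non-elements of the language. They proved that the class of all r.e. languages is learnable for $b=2$ but not for $b=1$. Prompted by a hypothesis that corrections speed up children's acquisition of language, they also exhibited one class whose mind changes are eliminated by a single negative example. That result, which they call preliminary, is stated for their second, *open*, model. Related work treats negative counterexamples to conjectures [7] and advice supplied separately from the data [8]. We know of no earlier general bound on the saving in mind changes in the $\mathbf{NegF}$ model.

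We ask the following question. *If a class can be learned from text with $k$ mind changes, how many mind changes does it need, in the worst case, when $b$ negative examples are supplied?*

Negative examples are not free advice, since they have to come from the complement of the language. In [1] an example carries information through its rank in that complement. The learner can read a rank only in the limit, and acting on a premature reading may itself cost a mind change.

In Section 3 we study codes built from ranks that can be misread only a few times, and we find their maximal length $R(b,m)$. This is a problem about antichains in lattices $N^d$. Moreno Socías [10] solved it for one lattice, and León Sánchez and Ovchinnikov [9] solved it for several copies of the same lattice. Figueira, Figueira, Schmitz and Schnoebelen [5] treat unions of lattices of different dimensions, under another norm, and locate the growth rate in the fast growing hierarchy. We need an exact value for such a union. We obtain it, as in [9], from Macaulay's theorem. The passage from arbitrary learners to codes uses Ramsey's theorem in the manner of Yao [12].

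In Section 4 we prove the main result (Theorem 20):
$$\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m\iff k<R(b,m).$$
Thus one example reduces $k$ mind changes to about $\log_2k$, two examples reduce them to about $\log^*k$, and every further example adds a star. We also find the exact threshold for the languages with at most $k$ non-elements.

In Section 5 we obtain the same rates for the class of all r.e. languages, as functions of the largest example. The lower bound there matches for $b\ge3$. For $b=2$ a gap remains, and it is listed with other questions in Section 6.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, and intervals such as $[0,n)$ are subsets of $N$. We write $\mathrm{card}(S)$ for cardinality, $\subset$ for proper inclusion, $\overline L$ for $N-L$, and $f^j$ for the $j$-th iterate of $f$. We put $\max(\emptyset)=0$. The r.e. language with grammar $i$, in a fixed acceptable numbering, is $W_i$. The class of all r.e. languages is $\mathcal E$.

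The number of applications of $\log_2$ needed to bring $n$ down to at most $1$ is $\log^*n$. The function $\log^{**}$ is obtained from $\log^*$ in the same way.

The *degree* $\|v\|$ of $v\in N^d$ is the sum of its coordinates. The *level* $N^d_u$ consists of the vectors of degree $u$. The unit vectors are $e_1,\dots,e_d$. We write $v\le w$, and say that $w$ is *above* $v$, if the two vectors have the same dimension and the inequality holds in every coordinate. Chains and antichains of vectors refer to this order.

For $X\subseteq N^d_u$, the *shadow* of $X$ is $\nabla X=\{v+e_i\mid v\in X,\ 1\le i\le d\}$. We call $X$ a *lex segment* if it consists of the $\mathrm{card}(X)$ lexicographically greatest elements of its level.

### 2.2 Learning Machines

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the numbers in $L$ occur. We let $\sigma,\tau$ range over finite sequences over $N\cup\{\#\}$. We write $|\sigma|$ for the length of $\sigma$, $\sigma[i]$ for its initial part of length $i$, and $\mathrm{content}(\sigma)$ for the set of numbers in it. The set of numbers not yet seen is $U(\sigma)=N-\mathrm{content}(\sigma)$.

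**Definition 1** A *learning machine* $\mathbf M$ is a computable map from finite sequences to $N\cup\{?\}$. A *type 2* machine takes a finite set $S$, given by canonical index, as a second argument. For such a machine, $\mathbf M_S$ denotes $\sigma\mapsto\mathbf M(\sigma,S)$.

We describe machines by saying when they issue a conjecture. A machine so described outputs $?$ before its first conjecture, and its latest conjecture afterwards.

### 2.3 Identification Criteria

The number of *mind changes* of $\mathbf M$ on $\sigma$ is
$$\mathrm{mc}(\mathbf M,\sigma)=\mathrm{card}(\{i<|\sigma|\mid\ ?\ne\mathbf M(\sigma[i])\ne\mathbf M(\sigma[i+1])\}).$$
Its supremum over all $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$ is $\mathrm{mc}(\mathbf M,L)$.

**Definition 2** [6, 3]

(a) $L\in\mathbf{TxtEx}(\mathbf M)$ if, on every text for $L$, the outputs of $\mathbf M$ converge to a grammar for $L$.

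(b) $L\in\mathbf{TxtEx}_k(\mathbf M)$ if, in addition, $\mathrm{mc}(\mathbf M,L)\le k$.

Part (a) of the next definition is from [1].

**Definition 3** Let $\mathbf M$ be a type 2 machine.

(a) $L\in\mathbf{NegF}^b\mathbf{TxtEx}(\mathbf M)$ if $L\in\mathbf{TxtEx}(\mathbf M_S)$ for some $S\subseteq\overline L$ with $\mathrm{card}(S)\le b$.

(b) $L\in\mathbf{NegF}^b\mathbf{TxtEx}_m(\mathbf M)$ if $L\in\mathbf{TxtEx}_m(\mathbf M_S)$ for some such $S$.

In either case a witnessing $S$ is called a *core* for $L$. For each of the four criteria $\mathbf I$, we write $\mathcal L\in\mathbf I$ if $\mathcal L\subseteq\mathbf I(\mathbf M)$ for some $\mathbf M$.

### 2.4 Some Basic Results

The first fact is standard.

**Proposition 4** *If $L_0\subset L_1\subset\dots\subset L_j$ all belong to $\mathbf{TxtEx}(\mathbf M)$, then $\mathrm{mc}(\mathbf M,L_j)\ge j$.*

PROOF. For $i=0,\dots,j$ in turn, continue the input as a text for $L_i$ until $\mathbf M$ outputs a grammar for $L_i$. ■

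We use Ramsey's theorem with a weak form of the Erdős–Rado bound.

**Theorem 5** [4] *Let $q\ge2$ and $k\ge1$. There is an $n$ such that every $q$-coloring of the $k$-element subsets of $[0,n)$ is constant on the $k$-element subsets of some $2k$-element set. This $n$ can be bounded by an exponential tower of $k+1$ terms, each at most $q^{k+1}$.*

We also use Macaulay's theorem.

**Theorem 6** [11] *Let $X\subseteq N^d_u$ be a lex segment. Then $\nabla X$ is a lex segment, and $\mathrm{card}(\nabla X)\le\mathrm{card}(\nabla X')$ for every $X'\subseteq N^d_u$ with $\mathrm{card}(X')=\mathrm{card}(X)$.*

## 3 Coding with Negative Examples

### 3.1 Definitions

A set of $s$ examples cuts the complement of a language into $s+1$ pieces. We record how many elements each piece has.

**Definition 7** Let $S=\{x_1<\dots<x_s\}$, and put $x_0=-1$.

(a) For $D\subseteq N$, $\mathrm{gaps}(D,S)\in N^s$ is the vector whose $i$-th coordinate is $\mathrm{card}(\{x\in D\mid x_{i-1}<x<x_i\})$.

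(b) For finite $D\supseteq S$, the *pattern* $\mathrm{pat}(D,S)\in N^{s+1}$ is $\mathrm{gaps}(D,S)$ followed by $\mathrm{card}(\{x\in D\mid x>x_s\})$.

(c) The *size* of $v\in N^{s+1}$ is $\|v\|+s$. The first $s$ coordinates of $v$ form $\mathrm{head}(v)$.

Note that $\mathrm{pat}(D,S)$ has size $\mathrm{card}(D)$, and that $D$ and $\mathrm{pat}(D,S)$ together determine $S$.

**Definition 8** A *$(b,m)$-code of length $r$* is a sequence $v_0,\dots,v_{r-1}$ of vectors, of dimensions between $1$ and $b+1$, such that $v_t$ has size $t$ and no $m+2$ terms form a chain.

**Definition 9** Let $t\ge s$. The *$s$-run from $t$* is the sequence $v_t,v_{t+1},\dots$ in which $v_j$ is the lexicographically greatest vector of size $j$ in $N^{s+1}$ that is above no earlier term. The run *stops at* the first size for which there is no such vector.

**Definition 10**

(a) $F_s(t)$ is defined for $t\ge s$ by
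$$F_0(t)=t+1,\qquad F_{s+1}(s+1)=s+2,\qquad F_{s+1}(t+1)=F_s(F_{s+1}(t))+1\quad(t\ge s+1).$$

(b) $R(0,m)=m+1$ and $R(b+1,m)=F_{b+1}^{\,m+1}(R(b,m))$.

(c) For $b\ge1$, $\lambda_b(n)=\min(\{j\mid F_b^{\,j}(b+1)\ge n\})$.

By induction, $F_s$ is strictly increasing, $F_s(t)>t$, and $R(b,m)\ge b+1$. So all these values are defined.

We have $F_1(t)=2t$ and $F_2(t)=2^t-1$, while $F_3(t)$ is a tower of $t-1$ twos. In general, comparing the recurrences gives $F_s(t)=s+A(s+1,t-s-1)$ for $t>s$, where $A$ is the Ackermann–Péter function. Up to additive constants, $\lambda_1,\lambda_2,\lambda_3$ are $\log_2,\log^*,\log^{**}$.

### 3.2 Results

The length of a run was found by Moreno Socías [10]. We include a proof, since we also need the second assertion below.

**Lemma 11** *The $s$-run from $t$ stops at $F_s(t)$. The heads of its terms are strictly decreasing in the lexicographic order.*

PROOF. A $0$-run has a single term. Assume the lemma for $s$, and consider the $(s+1)$-run from $t$. Write its vectors as $(a,w)$ with $w\in N^{s+1}$. The size of $(a,w)$ exceeds that of $w$ by $a+1$. Call a vector *excluded* if it is above a term already chosen.

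We show that the run consists of blocks with $a=t-s-1,\dots,1,0$, and that in each block the vectors $w$ form an $s$-run. The first block is the single term $(t-s-1,0,\dots,0)$. Its $w$ is the $s$-run from $s$, and it excludes every vector with first coordinate at least $t-s-1$.

Suppose that, when block $a$ begins, all vectors of the current or a larger size with first coordinate greater than $a$ are excluded. Terms of earlier blocks exclude no vector $(a,w)$. So the vectors $w$ now chosen form an $s$-run. When this run stops, all vectors of the current size with first coordinate at least $a$ are excluded. Each vector of larger size with first coordinate at least $a$ is above one of them. Thus the supposition holds for the next block.

Let the $s$-run of the $i$-th block stop at $z_i$. The next one starts at $z_i+1$, because $a$ drops by one. Hence $z_1=s+1$ and $z_{i+1}=F_s(z_i+1)$, which gives $z_i+1=F_{s+1}(s+i)$. The last block has $i=t-s$ and $a=0$, so the whole run stops at $z_{t-s}+1=F_{s+1}(t)$.

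Heads decrease between blocks because $a$ does, and within blocks by the induction hypothesis. ■

The *standard $(b,m)$-code* consists of $m+1$ successive $0$-runs, then $m+1$ successive $1$-runs, and so on up to $b$. The first run starts at $0$, and each later run starts where its predecessor stopped. Every run is an antichain, so this is a $(b,m)$-code. By Lemma 11 its length is $R(b,m)$. For example, the standard $(1,1)$-code is
$$(0)\ \mid\ (1)\ \mid\ (1,0),(0,2)\ \mid\ (3,0),(2,2),(1,4),(0,6).$$

**Theorem 12** *No $(b,m)$-code has length greater than $R(b,m)$.*

PROOF. We first derive two inequalities from Theorem 6, and then use them to extend that theorem to a union of lattices. For other results on disjoint unions of Macaulay posets, going back to Clements, see [2].

**Claim 13** *Let $X\subseteq N^d_u$ be a lex segment. Let $X_j\subseteq N^{d_j}_{u_j}$ be finitely many sets with $d_j\ge d$ and $\sum_j\mathrm{card}(X_j)=\mathrm{card}(X)$. Then $\mathrm{card}(\nabla X)\le\sum_j\mathrm{card}(\nabla X_j)$.*

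PROOF. Split $X_j$ according to the values of its last $d_j-d$ coordinates, and delete those coordinates. Each piece lies in a level of $N^d$, and the shadows of the pieces embed disjointly in $\nabla X_j$. So we may assume that every $d_j$ equals $d$.

If $d=1$, every subset of a level has the same cardinality as its shadow, and we are done. If $d\ge2$, translate the $X_j$ along $e_1$ until their first coordinates lie in disjoint ranges. Then translate them along $e_2$ into a common level $N^d_{u'}$ with $u'\ge u$. Translation preserves the cardinality of a shadow. The lex segment of $N^d_{u'}$ with as many elements as the union of the translates is $X+(u'-u)e_1$. Apply Theorem 6 to this union. ■ (Claim 13)

For $Y\subseteq N^d_u$, let $Y^+=N^d_{u+1}-\nabla(N^d_u-Y)$. A vector $v$ of degree $u+1$ belongs to $Y^+$ just when all its *lower neighbors*, the vectors $v-e_i$ with $v_i>0$, belong to $Y$.

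**Claim 14** *Let $u\ge1$, and let $Y\subseteq N^d_u$ be the complement of a lex segment. Let $Y_j\subseteq N^{d_j}_{u_j}$ be finitely many sets with $u_j\ge u$ and $\sum_j\mathrm{card}(Y_j)=\mathrm{card}(Y)$. Then $\mathrm{card}(Y^+)\ge\sum_j\mathrm{card}(Y_j^+)$.*

PROOF. Suppose that $Z=Y_j$ has $u_j>u$. For $1\le i\le d_j$, let $Z_i\subseteq N^i_{u_j-1}$ consist of the vectors $v-e_i$, cut to their first $i$ coordinates, where $v\in Z$ has its last nonzero coordinate in position $i$. Then $\sum_i\mathrm{card}(Z_i)=\mathrm{card}(Z)$.

Let $v\in Z^+$ have its last nonzero coordinate in position $i$. For each lower neighbor $v-e_i-e_l$ of $v-e_i$, the vector $v-e_l$ lies in $Z$ and has its last nonzero coordinate in position $i$. Hence $v-e_i\in Z_i^+$. It follows that $\mathrm{card}(Z^+)\le\sum_i\mathrm{card}(Z_i^+)$. Replacing $Z$ by the $Z_i$, and repeating, we may assume that every $u_j$ equals $u$.

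Place the $Y_j$ on disjoint blocks of coordinates of some $N^{d'}$ with $d'\ge d$. As $u\ge1$, they become disjoint. Their union $Y'$ has $\mathrm{card}(Y)$ elements, and $(Y')^+$ contains disjoint copies of the $Y_j^+$.

Next, pad $Y$ with $d'-d$ leading zeros. The result is the complement of a lex segment of $N^{d'}_u$. Padding does not change $\mathrm{card}(Y^+)$: a vector of degree at least $2$ with a nonzero entry among the new coordinates has a lower neighbor with the same property. Theorem 6, applied to complements, now gives $\mathrm{card}(Y^+)\ge\mathrm{card}((Y')^+)$. ■ (Claim 14)

Let $P$ be the disjoint union of $m+1$ copies of $N^{s+1}$ for each $s\le b$. We call the copies *layers* and list them in order of nondecreasing dimension. Let $P_t$ consist of the elements of size $t$. Order $P_t$ layer by layer, and within each layer in decreasing lexicographic order. Shadows and the relation "above" are taken within layers.

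**Claim 15** *An initial segment of $P_t$ has the smallest shadow among the subsets of $P_t$ of its cardinality. This shadow is an initial segment of $P_{t+1}$.*

PROOF. Among the sets of the given cardinality with smallest shadow, choose one whose list of cardinalities in the successive layers is lexicographically greatest. By Theorem 6 we may assume that its part in each layer is a lex segment.

Suppose it is not an initial segment. Then it has a part $X_1\subset N^d_u$ in one layer and a nonempty part $X_2\subseteq N^{d'}_{u'}$ in a later layer. Here $d\le d'$. Since $u+d=u'+d'=t+1$, also $u\ge u'$. Let $x=\mathrm{card}(X_1)+\mathrm{card}(X_2)$.

*Case 1:* $x\le\mathrm{card}(N^d_u)$.

Replace the two parts by the lex segment of cardinality $x$ in the earlier layer. By Claim 13 the shadow does not grow.

*Case 2:* $x>\mathrm{card}(N^d_u)$.

Replace $X_1$ by all of $N^d_u$, and replace $X_2$ by the lex segment of cardinality $x-\mathrm{card}(N^d_u)$. Let $Y$ be the complement of this segment in its level, and let $Y_1,Y_2$ be the complements of $X_1,X_2$ in theirs. Then $\mathrm{card}(Y)=\mathrm{card}(Y_1)+\mathrm{card}(Y_2)$. Both $Y$ and the new segment are nonempty, so $u'\ge1$. By Claim 14 the number of elements outside the shadow does not decrease. So the shadow does not grow.

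In both cases we have moved elements to an earlier layer, contrary to our choice. This proves the first assertion.

The second follows from Theorem 6, because the shadow of a full level is full, and the layers that meet $P_{t+1}$ but not $P_t$ come last in $P_{t+1}$. ■ (Claim 15)

Now let $v_0,\dots,v_{r-1}$ be a $(b,m)$-code. As in [5, Section 4], we sort its terms by chain length. Put $v_t$ into the $h$-th layer of its dimension, where $h\le m+1$ is the largest number of terms in a chain ending with $v_t$. In $P$, no term is then above an earlier one. Let $X_t$ be the set of elements of $P_t$ above some $v_j$ with $j<t$. Then $X_0=\emptyset$ and, for $t<r$,
$$v_t\in P_t-X_t,\qquad X_{t+1}=\nabla(X_t\cup\{v_t\}).$$

Define $X_t^*$ likewise for the standard code, with its runs placed in successive layers. The term of size $t$ of that code is the first element of $P_t-X_t^*$. By Claim 15 and induction, $X_t^*$ is an initial segment and $\mathrm{card}(X_t^*)\le\mathrm{card}(X_t)$ for all $t\le\min(r,R(b,m))$.

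For $t=R(b,m)$ all the runs have stopped, so $X_t^*=P_t$. If $r>t$, then $X_t=P_t$, which leaves no room for $v_t$. ■ (Theorem 12)

The next lemma carries this bound over to arbitrary ways of choosing examples.

**Lemma 16** *For each $k\ge1$ there is a number $\rho(k)$, with $\log^*\rho(k)=O(k)$, that has the following property. Let $n\ge\rho(k)$ and $k\ge R(b,m)$. Suppose every $D\subseteq[0,n)$ with $\mathrm{card}(D)\le k$ is assigned a subset $S(D)\subseteq D$ with at most $b$ elements. Then there are such sets $D_0\subset\dots\subset D_{m+1}$ with $S(D_0)=\dots=S(D_{m+1})$.*

PROOF. Color each $k$-element set by the list of the patterns $\mathrm{pat}(D,S(D))$ of its $k+1$ initial segments $D$. There are at most $q=2^{k^2}$ colors. Let $\rho(k)$ be given by Theorem 5 for $q$ and $k$. The bound in that theorem yields $\log^*\rho(k)=O(k)$.

Let $H$ consist of the $k$ least elements of a homogeneous $2k$-element set. Every $D\subseteq H$ is an initial segment of a $k$-element subset of the homogeneous set. So there are vectors $v_0,\dots,v_k$ such that $\mathrm{pat}(D,S(D))=v_{\mathrm{card}(D)}$ for all $D\subseteq H$. By Theorem 12 they contain a chain $v_{t_0}\le\dots\le v_{t_{m+1}}$ with $t_0<\dots<t_{m+1}$.

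Choose $D_{m+1}\subseteq H$ with $t_{m+1}$ elements, and let $S=S(D_{m+1})$. By deleting elements outside $S$, we obtain $D_{m+1}\supset D_m\supset\dots\supset D_0$ with $\mathrm{pat}(D_i,S)=v_{t_i}$. Since also $\mathrm{pat}(D_i,S(D_i))=v_{t_i}$, we have $S(D_i)=S$. ■

We close the section with some estimates.

**Lemma 17**

(a) *$F_s(t)\le F_b(t)$ for $s\le b<t$.*

(b) *$F_b(t+1)\ge2F_b(t)$ for $t\ge b\ge2$.*

(c) *$m\le\lambda_b(R(b,m))\le m+2+\lceil\log_2(m+2)\rceil$ for $b\ge1$.*

PROOF. For $t\ge s+2$ we have $F_{s+1}(t)>F_s(F_{s+1}(t-1))\ge F_s(t)$, which gives (a). By (a), $F_b(t+1)>F_{b-1}(F_b(t))\ge F_1(F_b(t))$, which gives (b).

The lower bound in (c) follows from $R(b-1,m)\ge b$ and $F_b(b)=b+1$. For the upper bound, (a) and the recurrence give
$$R(b-1,m)\le F_{b-1}^{\,b(m+1)}(b+1)\le F_b(b(m+2)).$$
So $R(b,m)\le F_b^{\,m+2}(b(m+2))$. Finally, $F_b$ at least doubles every argument greater than $b$. Hence $\lceil\log_2(m+2)\rceil$ applications of it take $b+1$ beyond $b(m+2)$. ■

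## 4 Identification with Boundedly Many Mind Changes

We first show how a learner uses the standard code. It needs a quantity that decreases as data arrive and that yields a correct grammar on reaching its final value.

**Lemma 18** *Let $k<R(b,m)$. Let $q$ and $h$ be computable functions on finite sequences, with values in $\{0,\dots,k,\infty\}$ and $N$ respectively. Suppose that for each $L\in\mathcal L$ there is a number $t(L)\le\min(k,\mathrm{card}(\overline L))$ such that, along every text for $L$,*

(i) *$q$ is nonincreasing with limit $t(L)$, and*

(ii) *$h(\sigma)$ is a grammar for $L$ whenever $q(\sigma)=t(L)$.*

*Then $\mathcal L\in\mathbf{NegF}^b\mathbf{TxtEx}_m$. The machine can be found effectively from $q$ and $h$, and the core for $L$ can be taken among the $t(L)$ least non-elements of $L$.*

PROOF. Let $v_0,v_1,\dots$ be the standard $(b,m)$-code. For $L\in\mathcal L$, let $D$ consist of the $t(L)$ least non-elements of $L$, and let $S\subseteq D$ satisfy $\mathrm{pat}(D,S)=v_{t(L)}$. Then $\mathrm{card}(S)\le b$ and $\mathrm{gaps}(\overline L,S)=\mathrm{head}(v_{t(L)})$.

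On input $(\sigma,S)$ the machine computes $t=q(\sigma)$. It conjectures $h(\sigma)$ if $t$ is finite, no conjecture has yet been issued for this $t$, and
$$\mathrm{gaps}(U(\sigma),S)=\mathrm{head}(v_t).$$

Fix a text for $L$. Eventually $q(\sigma)=t(L)$ and $\mathrm{gaps}(U(\sigma),S)=\mathrm{gaps}(\overline L,S)$. So a conjecture is issued for $t(L)$. It is correct by (ii), and it is the last one by (i).

Suppose a conjecture is issued for $t'$ and a later one for $t$. Then $t<t'$. Since $U(\sigma)$ only shrinks, $\mathrm{head}(v_t)\le\mathrm{head}(v_{t'})$. By Lemma 11, $v_t$ and $v_{t'}$ belong to different runs. Only $m+1$ runs have dimension $\mathrm{card}(S)+1$, so there are at most $m+1$ conjectures. ■

A language with few non-elements may have no room for the core we would like to give it. The following compactness argument confines such languages to a finite set.

**Lemma 19** *Let $\mathcal L\subseteq\mathbf{TxtEx}_k(\mathbf M)$ and $j\in N$. There is an $n$ such that every $L\in\mathcal L$ with at most $j$ non-elements below $n$ contains $[n,\infty)$.*

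PROOF. Suppose otherwise. For each $n$, choose $L_n\in\mathcal L$ with at most $j$ non-elements below $n$ and with a non-element in $[n,\infty)$. Pass to a subsequence whose characteristic functions converge pointwise, say to that of $L^*$.

The set $L^*$ has at most $j$ non-elements. So, after discarding finitely many terms, every term of the subsequence is a proper subset of $L^*$. In particular, no language occurs infinitely often in the subsequence. Also, every finite subset of $L^*$ is contained in all but finitely many terms.

Now construct an input in rounds. In each round, choose a term that contains the input so far and differs from all languages chosen before. Continue the input as a text for that term until $\mathbf M$ outputs a grammar for it. The input stays within $L^*$, so another round is always possible. After $k+2$ rounds, $\mathbf M$ has made at least $k+1$ mind changes on data from a member of $\mathcal L$. This is a contradiction. ■

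We can now answer the question posed in the introduction.

**Theorem 20** *For all $k,b,m\in N$,*
$$\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m\iff k<R(b,m).$$
*When the inclusion fails, it fails for a finite class of cofinite languages, even if noncomputable learners are allowed.*

PROOF. Suppose first that $k<R(b,m)$ and $\mathcal L\subseteq\mathbf{TxtEx}_k(\mathbf M)$. We use the familiar fact that a learner who knows the exact number of mind changes can wait for the last one. Take $n$ from Lemma 19 with $j=k$, and put
$$t(L)=\min\bigl(k-\mathrm{mc}(\mathbf M,L),\ \mathrm{card}([0,n)-L)\bigr).$$
Clearly $t(L)\le\min(k,\mathrm{card}(\overline L))$. We approximate the two arguments of this minimum separately.

Let $q_1(\sigma)$ be the least value of $k-\mathrm{mc}(\mathbf M,\tau)$ over the finitely many $\tau$ satisfying
$$|\tau|\le|\sigma|,\quad\mathrm{content}(\tau)\subseteq\mathrm{content}(\sigma),\quad\mathbf M(\tau)\ne\,?,\quad\mathrm{mc}(\mathbf M,\tau)\le k.$$
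Let $h_1(\sigma)=\mathbf M(\tau)$ for the first $\tau$ attaining this value. If there is no such $\tau$, let $q_1(\sigma)=\infty$ and $h_1(\sigma)=0$.

Fix $L\in\mathcal L$. Some $\tau$ with content in $L$ has $\mathrm{mc}(\mathbf M,\tau)=\mathrm{mc}(\mathbf M,L)$. By extending it, we may also assume that $\mathbf M(\tau)\ne\,?$. For every such $\tau$, no extension within $L$ changes the output, so $\mathbf M(\tau)$ is a grammar for $L$. Hence, along any text for $L$, $q_1$ is nonincreasing with limit $k-\mathrm{mc}(\mathbf M,L)$, and $h_1$ is correct once this limit is reached.

Let $q_2(\sigma)=\mathrm{card}([0,n)\cap U(\sigma))$ if this number is at most $k$, and let $q_2(\sigma)=\infty$ otherwise. Let $h_2(\sigma)$ be a grammar for $\mathrm{content}(\sigma)\cup[n,\infty)$. Along any text for $L$, $q_2$ is nonincreasing. Its limit is $\mathrm{card}([0,n)-L)$ if this number is at most $k$, and $\infty$ otherwise. By the choice of $n$, $h_2$ is correct once a finite limit is reached.

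Let $q=\min(q_1,q_2)$. Let $h(\sigma)=h_1(\sigma)$ if $q(\sigma)=q_1(\sigma)$, and $h(\sigma)=h_2(\sigma)$ otherwise. Then $q$ is nonincreasing with limit $t(L)$. If $q_i(\sigma)=t(L)$, then $q_i$ has reached its limit, because that limit is at least $t(L)$. So $h(\sigma)$ is correct whenever $q(\sigma)=t(L)$. Lemma 18 gives $\mathcal L\in\mathbf{NegF}^b\mathbf{TxtEx}_m$.

Suppose now that $k\ge R(b,m)$. Let $n\ge\rho(k)$, and let
$$\mathcal L_{n,k}=\{N-D\mid D\subseteq[0,n),\ \mathrm{card}(D)\le k\}.$$
This class is in $\mathbf{TxtEx}_k$: conjecture a canonical grammar for $N-D$ whenever $D=[0,n)\cap U(\sigma)$ has at most $k$ elements.

Assume that $\mathcal L_{n,k}\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m(\mathbf M)$, and let $S(D)$ be a core for $N-D$. By Lemma 16, some chain of $m+2$ languages has a common core $S$. By Proposition 4, $\mathbf M_S$ makes at least $m+1$ mind changes on the largest of them. This contradiction does not use the computability of $\mathbf M$. ■

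**Corollary 21**

(a) *$\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_0\iff k\le b$.*

(b) *$\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^1\mathbf{TxtEx}_m\iff k<(m+1)2^{m+1}$.*

(c) *$\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^2\mathbf{TxtEx}_1\iff k<2^{255}-1$.*

(d) *$\mathbf{TxtEx}_{A(b,b)}\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_1$ for all $b\ge1$.*

PROOF. We have $R(b,0)=b+1$, $R(1,m)=(m+1)2^{m+1}$, and $R(2,1)=F_2(F_2(8))=2^{255}-1$. For (d), note that $R(b-1,1)\ge2b$. Hence $R(b,1)\ge F_b(2b+1)=b+A(b+1,b)>A(b,b)$. ■

Parts (a) and (d) show the value of a single mind change. Without it, each negative example replaces exactly one mind change. With it, the number replaced is not bounded by any primitive recursive function of the number of examples.

**Corollary 22**

(a) *For all $b$ and $m$, $\mathbf{NegF}^b\mathbf{TxtEx}_m\subset\mathbf{NegF}^{b+1}\mathbf{TxtEx}_m$.*

(b) *Fix $b\ge1$. As $k\to\infty$, the least $m$ with $\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m$ is $\lambda_b(k)+O(\log\lambda_b(k))$.*

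PROOF. For (a), apply Theorem 20 with $k=R(b,m)<R(b+1,m)$. For (b), the least $m$ satisfies $R(b,m-1)\le k<R(b,m)$ when $k$ is large, and Lemma 17(c) applies. ■

**Remark 23** The open model of [1], in which arbitrary further negative examples may accompany the core, admits no general speed-up. On graphs of total functions all negative information can be computed from a text [1, Proposition 31]. The mind change hierarchy for total functions is strict [3]. Hence, in the notation of [1], $\mathbf{TxtEx}_{m+1}\not\subseteq\mathbf{NegO}^*\mathbf{TxtEx}_m$ for every $m$.

The function $R$ also governs a natural class that, for $k\ge1$, cannot be learned from text at all.

**Theorem 24** *Let $\mathcal C_k=\{L\mid\mathrm{card}(\overline L)\le k\}$. Then*
$$\mathcal C_k\in\mathbf{NegF}^{b+1}\mathbf{TxtEx}_m\iff k\le R(b,m).$$

PROOF. The case $k=0$ is trivial. Suppose $1\le k\le R(b,m)$, and give $N$ the empty core. For each $y$, apply Lemma 18, with $k-1$ in place of $k$, to the members of $\mathcal C_k$ whose largest non-element is $y$. Take $t(L)=\mathrm{card}(\overline L)-1$. Let $q(\sigma)=\mathrm{card}([0,y)\cap U(\sigma))$, with values above $k-1$ replaced by $\infty$, and let $h(\sigma)$ be a grammar for $\mathrm{content}(\sigma)\cup(y,\infty)$.

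The resulting cores lie below $y$. Add $y$ to each of them. The learner recovers $y$ as the largest example, and runs the machine for $y$ with the remaining examples.

Conversely, suppose $k-1\ge R(b,m)$ and $\mathcal C_k\subseteq\mathbf{NegF}^{b+1}\mathbf{TxtEx}_m(\mathbf M)$. Let $n=\rho(k-1)$. For each $S\subseteq[0,n)$, apply Lemma 19 to the class $\mathbf{TxtEx}_m(\mathbf M_S)$ with $j=k$. Choose $y$ larger than $n$ and than all the resulting bounds.

Let $D\subseteq[0,n)$ have at most $k-1$ elements. By the choice of $y$, no subset of $[0,n)$ is a core for $N-(D\cup\{y\})$. So this language has a core $S(D)\cup\{y\}$ with $S(D)\subseteq D$ and $\mathrm{card}(S(D))\le b$. Lemma 16 and Proposition 4 give a contradiction as before. ■

## 5 Complexity of Identifying All R.E. Languages

By Theorem 20, no fixed numbers of examples and mind changes suffice for $\mathcal E$. The two-example machine of [1, Theorem 23] can make a number of mind changes linear in its largest example. We now reduce this number to about $\lambda_b$ of that example. Constants implied by $O$ in this section depend only on $b$.

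**Theorem 25** *Let $b\ge2$. There is a machine $\mathbf M$ with $\mathcal E\subseteq\mathbf{NegF}^b\mathbf{TxtEx}(\mathbf M)$ such that, for all $S$ and $\sigma$, with $n=\max(S)$,*
$$\mathrm{mc}(\mathbf M_S,\sigma)\le\lambda_b(n)+O(\log(\lambda_b(n)+2)).$$

PROOF. We use infinitely many $b$-runs, shifted so that the first gap reveals which run is meant. Put $c_j=F_b^{\,j}(b+1)$ and $a_j=2c_j$. By Lemma 17(a) and (b),
$$a_{j+1}\ge2a_j\qquad\text{and}\qquad F_b(a_j)\ge2^{c_j}F_b(c_j)\ge2a_{j+1}.$$

Call $[2a_j,2a_{j+1})$ the $j$-th *range*, and let $B_j=c_{2a_{j+1}}$. For $k$ in the $j$-th range we have $a_j\le k-a_j<F_b(a_j)$. So the $b$-run from $a_j$ has a term $v$ of size $k-a_j$. Define
$$w_k=\mathrm{head}(v)+a_je_1\in N^b.$$
Then $\|w_k\|+b\le k$, and the first coordinate of $w_k$ lies in $[a_j,2a_j-b]$. These intervals are pairwise disjoint and contain no number of the form $2a_i-1$. By Lemma 11 the $w_k$ are distinct. Given a vector, one can therefore decide whether it is some $w_k$, and if so find $k$.

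Assign cores as follows. In (ii) and (iii), $k=\mathrm{card}(\overline L)$ and $y=\max(\overline L)$.

(i) If $L=N$, take $S=\emptyset$.

(ii) If $\overline L$ is finite and $0<k\le\lambda_b(y)+2a_0$, take $S=\{y\}$.

(iii) If $\overline L$ is finite and $k>\lambda_b(y)+2a_0$, take a $b$-element set $S\subseteq\overline L$ with $\mathrm{gaps}(\overline L,S)=w_k$.

(iv) If $\overline L$ is infinite, choose $i$ with $W_i=L$. Take a $b$-element set $S\subseteq\overline L$ such that the first coordinate of $\mathrm{gaps}(\overline L,S)$ is $2a_{2^i}-1$.

In case (iii), let $k$ lie in the $j$-th range. Since $\lambda_b(y)<k$, we have $y<c_k<B_j$. Thus $\overline L\subseteq[0,B_j)$.

Let $g(D)$ be a canonical grammar for $N-D$. On input $(\sigma,S)$, $\mathbf M$ issues the following conjectures and no others.

- If $S=\emptyset$, it conjectures $g(\emptyset)$.
- If $S=\{y\}$ and $D=[0,y]\cap U(\sigma)$ has at most $\lambda_b(y)+2a_0$ elements, it conjectures $g(D)$.
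- If $\mathrm{card}(S)=b$, it computes $w=\mathrm{gaps}(U(\sigma),S)$.
  - If the first coordinate of $w$ is $2a_{2^i}-1$, it conjectures $i$.
  - If $w=w_k$, with $k$ in the $j$-th range, and $D=[0,B_j)\cap U(\sigma)$ has exactly $k$ elements, it conjectures $g(D)$.

On a text for $L$, $U(\sigma)$ eventually agrees with $\overline L$ on any given finite interval. So in each of the four cases $\mathbf M_S$ converges to a grammar for $L$.

It remains to count mind changes. For $S=\{y\}$ the set $D$ only shrinks, so there are at most $\lambda_b(y)+2a_0$ of them.

Let $\mathrm{card}(S)=b$. The first coordinate of $w$ is nonincreasing and at most $n$. So once it has left a value $2a_{2^i}-1$, or the interval belonging to a range, it never returns. The $j$-th range can be used only if $a_j\le n$, which implies $j<\lambda_b(n)$. Likewise, the value $2a_{2^i}-1$ can occur only if $2^i<\lambda_b(n)$.

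Finally, each range contributes at most one grammar. Suppose $k'$ and later $k$ cause conjectures within the same range. The set $D$ and the vector $w$ only shrink, so $k\le k'$ and $w_k\le w_{k'}$. By Lemma 11, $k=k'$. Hence the two sets $D$ are equal, and so are the two grammars. The bound follows. ■

In case (iv) the examples were deliberately chosen large. Cofinite languages leave no such freedom, and they alone force the rate.

**Theorem 26** *Let $\mathbf M$ be any type 2 learner, computable or not. Let $\mu(n)$ be the least $m$ such that every $L\supseteq[n,\infty)$ belongs to $\mathbf{NegF}^b\mathbf{TxtEx}_m(\mathbf M)$, and let $\mu(n)=\infty$ if there is no such $m$. As $n\to\infty$,*

(a) *if $b\ge3$, then $\mu(n)\ge\lambda_b(n)-O(\log\lambda_b(n))$, and*

(b) *if $b=2$, then $\mu(n)\ge(1-o(1))\log^*\log^*n$.*

PROOF. Suppose $m=\mu(n)$ is finite, and let $k=R(b,m)$. Then $\mathcal L_{n,k}\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m(\mathbf M)$. By the second half of the proof of Theorem 20, $n<\rho(k)$. Hence $\log^*n=O(k)$.

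Since $F_b(t)\ge2t$ for $t>b$, multiplying an argument by a constant increases $\lambda_b$ by $O(1)$. Lemma 17(c) therefore gives
$$\lambda_b(\log^*n)\le m+O(\log(m+2)).$$
For $b=2$ this yields (b). For $b\ge3$ and $t>b$, Lemma 17(a) shows that $F_b(t)$ is at least a tower of $t-1$ twos. So $\lambda_b(n)\le\lambda_b(\log^*n)+O(1)$, which yields (a). ■

Every core for a language containing $[n,\infty)$ lies below $n$. So for $b\ge3$ the machine of Theorem 25 has $\mu(n)=(1+o(1))\lambda_b(n)$, and no learner has an asymptotically smaller rate.

## 6 Open Problems

The following questions remain.

(a) For $b=2$, Theorems 25 and 26 place the optimal rate for $\mathcal E$ between $\log^*\log^*n$ and $\log^*n$. What is its order? The loss comes from the size of $\rho(k)$, and it does not affect the exact results of Section 4.

(b) For $c\ge1$, when is $\mathbf{NegF}^c\mathbf{TxtEx}_k\subseteq\mathbf{NegF}^b\mathbf{TxtEx}_m$? For $b\ge1$, Theorem 24 shows that $R(c-1,k)\le R(b-1,m)$ is necessary.

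(c) The simulation in Theorem 20 uses one constant obtained nonconstructively from Lemma 19. What is the threshold if the new machine must be computed from a program for the old one?

## References

[1] G. Baliga, J. Case, and S. Jain. Language learning with some negative information. *Journal of Computer and System Sciences*, 51:273–285, 1995.

[2] P. Beall et al. Constructions of Macaulay posets and Macaulay rings. arXiv:2502.15166, 2025.

[3] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[4] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3), 2:417–439, 1952.

[5] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. In *26th Annual IEEE Symposium on Logic in Computer Science*, pages 269–278, 2011.

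[6] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[7] S. Jain and E. Kinber. Learning languages from positive data and negative counterexamples. *Journal of Computer and System Sciences*, 74:431–456, 2008.

[8] S. Jain, F. Stephan, and T. Zeugmann. On the amount of nonconstructivity in learning formal languages from text. *Information and Computation*, 281:104668, 2021.

[9] O. León Sánchez and A. Ovchinnikov. On bounds for the effective differential Nullstellensatz. *Journal of Algebra*, 449:1–21, 2016.

[10] G. Moreno Socías. An Ackermannian polynomial ideal. In *Applied Algebra, Algebraic Algorithms and Error-Correcting Codes*, volume 539 of *Lecture Notes in Computer Science*, pages 269–280. Springer-Verlag, 1991.

[11] F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society* (2), 26:531–555, 1927.

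[12] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28:615–628, 1981.
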